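# The Momentum Window of Adam under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam and its blockwise variant Adam-mini attain the minimax rate $T^{-(p-1)/(3p-2)}$ under noise with a bounded $p$th moment, provided that $\beta_2$ is tuned to the horizon and $\beta_2^2\le\beta_1\le\beta_2$. We determine how far these conditions can be relaxed when the learning rate and the stabilizer are chosen optimally. We treat $1<p<2$ and constant hyperparameters with $1/2\le\beta_2\le1-1/T$, without bias correction or weight decay.

For $\beta_1=\beta_2^\theta$ with $\theta$ fixed, the minimax rate is attainable if and only if $\theta\ge(2-p)/4$. Below this threshold every tuning loses a polynomial factor, even in dimension one. At and above it, we find the worst-case rate of Adam in dimension $d\ge T^{1/p}$ for every pair $(\beta_1,\beta_2)$, up to constants depending only on $p$. In this regime first-moment momentum is unnecessary, but $1-\beta_2\asymp T^{-p/(3p-2)}$ is necessary. Fixed choices such as $(0.9,0.999)$ give exactly $\Theta(T^{-(p-1)/(2p)})$.

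## 1 Introduction

Adam (Kingma & Ba, 2015) keeps two moving averages, with decay rates $\beta_1$ and $\beta_2$. Under heavy-tailed noise, these rates decide how long an outlier pushes the iterate and how long it damps later steps.

Anonymous (2026) proves that Adam-mini (Zhang et al., 2025), and hence Adam, attains the minimax rate of smooth non-convex optimization under a bounded $p$th noise moment (Zhang et al., 2020; Liu & Zhou, 2025). The theorem requires
$$1-\beta_2\asymp T^{-p/(3p-2)},\qquad \beta_2^2\le\beta_1\le\beta_2,$$
and a dimension-dependent burn-in. Its authors note that this excludes the usual defaults. Their lower bound applies to all algorithms, so it cannot tell which of these conditions Adam needs.

Under coordinatewise assumptions, Kim & Fan (2026) obtain the same exponent when $(1-\beta_2)/(1-\beta_1)$ stays in a compact subset of $(0,4/(2-p))$. This too is a sufficient condition.

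> **Question.** For which $(\beta_1,\beta_2)$ can some learning rate and stabilizer make Adam minimax optimal, and what is lost for the other pairs?

The stabilizer makes this question difficult. Varying it moves Adam between a scale-invariant method and SGD with momentum, and a lower bound must cover the whole range. Our contributions are the following.

- **A sharp threshold.** The optimal rate extends to all $0\le\beta_1\le\beta_2^{(2-p)/4}$, uniformly in the dimension. No smaller fixed exponent works, whatever the other hyperparameters are (Corollary 4).
- **An exact rate.** Within this window, we determine the tuned rate as a function of $\beta_1$, $\beta_2$ and $T$ when there are at least $T^{1/p}$ equal blocks (Corollary 5).
- **The exponent beyond the threshold.** For a fixed partition, our lower bound beyond the threshold is attained with any fixed confidence, up to a factor $\sqrt{\log T}$ (Theorem 2).

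## 2 Problem Setting and Adam-mini Framework

**Notation.** Fix $p\in(1,2)$ and put $q=p/(p-1)$. A partition splits $\mathbb R^d$ into $J$ blocks of sizes $d_j$. With $w_j=\sqrt{d_j/d}$, stationarity is measured as in Anonymous (2026):
$$\mathsf S(z)=\sum_jw_j\|z^{(j)}\|\le\|z\|,\qquad \mathsf S_T=\frac1T\sum_{t=1}^T\mathsf S(\nabla_t),\qquad\nabla_t=\nabla F(x_t).$$
Singleton blocks give Adam and $\mathsf S(z)=\|z\|_1/\sqrt d$.

**Assumption 1.** The gradient of $F$ is $1$-Lipschitz, $x_1=0$, and $F(0)-\inf F\le1$.

**Assumption 2.** The oracle returns $g_t=\nabla_t+\xi_t$, where $\mathbb E_{t-1}\xi_t=0$ and $\mathbb E_{t-1}\|\xi_t\|^p\le1$.

These are the assumptions of Anonymous (2026) with batch size one and unit constants. By rescaling $F$ and the stabilizer, other fixed constants change our bounds only by constant factors.

### 2.1 Adam-mini

From $m_0=v_0=0$, the method iterates
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t^{(j)}=\beta_2v_{t-1}^{(j)}+(1-\beta_2)\|g_t^{(j)}\|^2/d_j,$$
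$$x_{t+1}^{(j)}=x_t^{(j)}-\eta\,m_t^{(j)}\big/\big(\sqrt{v_t^{(j)}}+\epsilon\big).$$
We study the tuned worst-case rate
$$\mathcal R(\beta_1,\beta_2)=\inf_{\eta,\epsilon>0}\ \sup_{F,\ \text{oracle}}\ \mathbb E\,\mathsf S_T .$$
The tuning may depend on $p$, $T$, the partition and both decay rates.

Throughout, $0\le\beta_1<1$ and $1/2\le\beta_2\le1-1/T$. Write $\beta_1=\beta_2^\theta$ with $\theta\in(0,\infty]$, and put
$$a=1-\beta_1,\quad n_1=\frac1a,\quad n=\frac1{1-\beta_2},\quad\theta_p=\frac{2-p}4,\quad s=\min\{\theta,\theta_p\}.$$
Unless stated otherwise, constants depend only on $p$ and $s$, and $T$ exceeds such a constant. For $\theta\ge\theta_p$ they therefore depend only on $p$. Our rates involve
$$\varphi(N)=N^{-1/q}+T^{-1/(2q)}(N/T)^{s/p},\qquad\alpha(s)=\frac{(p-1)(p-1+2s)}{2p(p-1+s)}.$$
Both terms of $\varphi$ equal $T^{-\alpha(s)}$ at $N=T^{q\alpha(s)}$. The exponent $\alpha$ increases strictly from $\alpha(0)=\frac{p-1}{2p}$ to $\alpha(\theta_p)=\frac{p-1}{3p-2}=\frac1{q+2}$.

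### 2.2 Normal Form

Set $\gamma=\eta/\epsilon$ and $\tau=\epsilon\sqrt{dn}$. For a sequence $z$, write $\bar z_t=a\sum_{u=1}^t\beta_1^{t-u}z_u$. The update becomes
$$x_{t+1}=x_t-\gamma r_t(\bar\nabla_t+\bar\xi_t),\tag{1}$$
where $r_t$ multiplies block $j$ by
$$r_t^{(j)}=\frac{w_j\tau}{w_j\tau+R_t^{(j)}},\qquad R_t^{(j)}=\Big(\sum_{u\le t}\beta_2^{t-u}\|g_u^{(j)}\|^2\Big)^{1/2}.$$
We repeatedly use
$$\beta_1\le\beta_2^s,\qquad n_1\le n/s,\qquad\beta_2^n\ge\tfrac14,\qquad r_{t+1}\le\beta_2^{-1/2}r_t\le(1+\tfrac1n)r_t.\tag{2}$$

**Lemma 1 (Response to an outlier).** *For $z>0$ and $\nu>s$,*
$$a\sum_{i\ge0}\beta_1^i\min\{1,z\beta_2^{-\nu i}\}\le\frac{z^{s/\nu}}{1-s/\nu}.$$

*Proof.* Let $I$ be geometric with $\mathbb P(I\ge i)=\beta_1^i\le\beta_2^{si}$. Then $\mathbb P(z\beta_2^{-\nu I}\ge y)\le(z/y)^{s/\nu}$. Integrate over $y\in(0,1)$. □

## 3 Upper Bounds

The proofs for this section are in Appendix A.

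**Theorem 1.** *If $0\le\beta_1\le\beta_2^{(2-p)/4}$, then for every dimension and partition,*
$$\mathcal R(\beta_1,\beta_2)\lesssim\sqrt{\frac{n_1}T}+\min\Big\{T^{-\frac{p-1}{2p}},\ \ n^{-\frac{p-1}p}+n^{\frac{2-p}{4p}}T^{-\frac14}\Big\}.\tag{3}$$

The second entry of the minimum is $\varphi(n)$. Taking $n\asymp T^{p/(3p-2)}$ gives the minimax rate. This covers RMSProp and $\beta_1=0.9$, and it needs no dimension-dependent burn-in.

**Remark 1 (Proof challenges).** For constant $\beta_1$, the momentum does not track the gradient. For $\beta_1>\sqrt{\beta_2}$, the normalized update is not uniformly bounded. We therefore study displacement over windows of length at most $n$. Each multiplier $r_t^{(j)}$ has bounded total variation on such a window, so summation by parts preserves the cancellation in the noise.

**Theorem 2 (Beyond the threshold).** *Fix $\theta\in(0,\theta_p)$ and $\delta\in(0,1)$. Take $n=T^{q\alpha(\theta)}$ and $\beta_1=\beta_2^\theta$. There are $\eta,\epsilon$ such that, on every instance, with probability at least $1-\delta$,*
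$$\mathsf S_T\le C\sqrt{\log T}\ T^{-\alpha(\theta)}.$$
*Here $C$ depends on $p$, $\theta$, $\delta$ and $d/\min_jd_j$.*

## 4 Lower Bounds and Optimality

The proofs for this section are in Appendix B.

**Theorem 3.** *Let $\theta\in(0,\infty]$.*

*(a) For every dimension and partition,*
$$\mathcal R(\beta_1,\beta_2)\gtrsim\sqrt{n_1/T}+\min_{n\le N\le T}\varphi(N).$$

*(b) If the partition has $J\ge T^{1/p}$ blocks of equal size,*
$$\mathcal R(\beta_1,\beta_2)\gtrsim\sqrt{n_1/T}+\min\{T^{-1/(2q)},\varphi(n)\}.$$

*For every $\eta,\epsilon$, the same bounds hold for $\mathsf S_T$ with constant probability on some instance. Its noise is additive and independent across iterations.*

**Corollary 4 (Sharp threshold).** *Fix $\theta\in(0,\infty]$. Uniformly over partitions,*
$$\inf_{\beta_2}\mathcal R(\beta_2^\theta,\beta_2)\ \begin{cases}\asymp T^{-(p-1)/(3p-2)},&\theta\ge(2-p)/4,\\ \gtrsim T^{-\alpha(\theta)},&\theta<(2-p)/4.\end{cases}$$
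*In the second case $\alpha(\theta)<(p-1)/(3p-2)$.*

**Corollary 5 (Exact rate).** *Suppose $\beta_1\le\beta_2^{(2-p)/4}$ and there are $J\ge T^{1/p}$ equal blocks. Then (3) is an equality up to constants depending only on $p$. In particular:*

1. *The minimax rate is attained if and only if $1-\beta_2\asymp T^{-p/(3p-2)}$.*
2. *If $1-\beta_2\ge T^{-1/2}$, then $\mathcal R\asymp T^{-(p-1)/(2p)}$.*

**Remark 2 (Origin of the threshold).** For $\theta<1/2$, the denominator forgets an outlier faster than the numerator does. An isolated outlier of size $A>\tau$ then moves the iterate by about $\gamma\tau^{2\theta}A^{1-2\theta}$. A $p$th moment controls the square of this displacement exactly when $2-4\theta\le p$. Lemma B.3 turns the displacement into lasting non-stationarity: the outlier carries the iterate over a wall and onto a long, shallow slope.

## 5 Implications

For Adam in dimension $d\ge T^{1/p}$, the conditions of Anonymous (2026) have different status. The condition $\beta_1\ge\beta_2^2$ can be dropped. The condition $\beta_1\le\beta_2$ relaxes to $\beta_1\le\beta_2^{(2-p)/4}$ and to no smaller fixed exponent. The order of $1-\beta_2$ cannot be changed. Their burn-in allows $d$ up to order $T^{2p/(3p-2)}$, so these conclusions apply within the range of their theorem.

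For example, at $p=3/2$ the window is $\beta_1\le\beta_2^{1/8}$ and the optimal rate is $T^{-1/5}$. In dimension $d\ge T^{2/3}$, the pairs $(0.9,0.999)$ and $(0.9,0.95)$ give exactly $T^{-1/6}$. The proof of Theorem 1 attains that rate by letting $\epsilon\to\infty$. With these defaults, adaptivity thus gives no worst-case gain over SGD with momentum.

## 6 Related Work

| Work | Noise model | Decay rates | Conclusion |
|---|---|---|---|
| Anonymous (2026) | Euclidean | $\beta_2^2\le\beta_1\le\beta_2$, tuned $\beta_2$ | Optimal rate |
| Kim & Fan (2026) | Coordinatewise | $n_1/n$ in a compact subset of $(0,\frac4{2-p})$, tuned $\beta_1$ | Optimal exponent with per-coordinate $\epsilon$ |
| Jin et al. (2026) | Euclidean, fixed $d$ | Fixed $\beta_1$, $\beta_2=1-1/T$ | Exact squared-gradient rate for fixed $\epsilon$ |
| This paper | Euclidean | $\beta_1=\beta_2^\theta$, $2\le n\le T$ | Corollaries 4 and 5, with tuned $\epsilon$ |

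The constant $4/(2-p)$ is due to Kim & Fan, as a sufficient condition. In the Euclidean model we prove that it is necessary, and we cover both ends of their interval. They also prove a $T^{-(p-1)/(2p)}$ lower bound for a shared stabilizer, under coordinatewise smoothness and unnormalized $\ell_1$ stationarity. That bound holds for all decay rates, whereas in our model the decay rates decide optimality. For SGD without normalization, see Fatkhullin et al. (2025) and Liu (2026).

Several ingredients have precedents.

- The core–tail split and the final Cauchy–Schwarz step follow Anonymous (2026).
- Uphill drift caused by rare outliers goes back to Reddi et al. (2018). Kim & Fan use such a coordinate to cancel the progress of others.
- Slowing Adam on a ramp by inflating $v_t$ is due to Yu et al. (2026) and Kim (2026).
- Jin et al. use outliers with probability of order $1/t$, and staircases climbed by outliers. Lemma B.3 uses related constructions.
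- Lemma B.2 interpolates along a prescribed trajectory, as in Drori & Shamir (2020). Its energy calculation is related to the Lyapunov function of Barakat & Bianchi (2021).

## 7 Conclusion

With the learning rate and stabilizer tuned, $(2-p)/4$ is the exact threshold on $\log\beta_1/\log\beta_2$ for minimax optimality. In high dimension the second-moment memory is also determined up to a constant. Beyond the threshold, our upper bound holds in probability and depends on the partition. We do not determine the exact rate in expectation there, nor the exact rate for few blocks and short memory.

## A Proofs of the Upper Bounds

We use Doob's inequality and the von Bahr–Esseen inequality $\mathbb E\|\sum z_t\|^p\le2\sum\mathbb E\|z_t\|^p$ for Hilbert-space martingale differences (Anonymous, 2026, Lemma F.1). We also use $\|\nabla F\|^2\le2(F-\inf F)$.

### A.1 A Pathwise Bound

Split $\{1,\dots,T\}$ into consecutive windows $I_k$ of length $\ell$, the last possibly shorter. Let $X_k$ be the first iterate of $I_k$. Put $G_k=\nabla F(X_k)$ and $\rho_k^{(j)}=\max_{t\in I_k}r_t^{(j)}$, and define
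$$\omega_k=\max_{t\in I_k}\|x_{t+1}-X_k\|,\qquad\mathcal A_k=\sum_{t\in I_k}\langle G_k,r_tG_k\rangle,\qquad Z_k=\max_{t'\in I_k}\Big\|\rho_k^{-1/2}\sum_{t\in I_k,\,t\le t'}r_t\bar\xi_t\Big\|.$$
Let $\Omega=\sum\omega_k^2$, $\mathcal A=\sum\mathcal A_k$, $\Lambda=\max_{t\le T}\|\nabla_t\|$ and $\mathcal E=\Lambda^2+\gamma\mathcal A+\Omega$.

**Lemma A.1.** *Consider (1) with arbitrary vectors $\xi_t$ and block multipliers in $(0,1]$. Suppose that $r_t\le4r_{t'}$ for $t\in I_k$ and $t'\in I_{k-1}$. If $\ell\ge sn_1/2$ and $\gamma\ell\le c_0$ for a small constant $c_0$, then*
$$\mathcal E\lesssim1+\gamma\sum_k\|\rho_k^{1/2}G_k\|Z_k+\gamma^2\sum_kZ_k^2,\tag{4}$$
$$\mathcal E\lesssim1+\frac\gamma\ell\sum_kZ_k^2.\tag{5}$$

*Proof.* For $t\in I_k$, put
$$e_t=\bar\nabla_t-G_k=a\sum_{u\le t}\beta_1^{t-u}(\nabla_u-G_k)+\beta_1^t(\nabla_1-G_k)-\beta_1^t\nabla_1.$$
For $u\in I_i$, smoothness gives $\|\nabla_u-G_k\|\le2(\omega_i+\dots+\omega_k)$. Hence
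$$\|e_t\|\le\sqrt2\,\beta_1^t+2\sum_{i\le k}\beta_1^{\ell(k-1-i)_+}\omega_i.$$
Since $\beta_1^\ell\le e^{-s/2}$, Young's convolution inequality gives $\sum_t\|e_t\|^2\lesssim\ell(1+\Omega)$.

Let $\Xi$ be the right side of (4). By (1), $\omega_k\le\gamma\sum_{t\in I_k}(\|r_tG_k\|+\|e_t\|)+\gamma Z_k$. Squaring and summing gives
$$\Omega\lesssim c_0(\gamma\mathcal A+1+\Omega)+\Xi.$$
Smoothness and $|\langle G_k,r_te_t\rangle|\le\frac12\langle G_k,r_tG_k\rangle+\frac12\|e_t\|^2$ give
$$F(X_{k+1})-F(X_k)\le-\frac\gamma2\mathcal A_k+\frac\gamma2\sum_{t\in I_k}\|e_t\|^2+\gamma\|\rho_k^{1/2}G_k\|Z_k+\frac{\omega_k^2}2,$$
where $X_{k+1}=x_{T+1}$ for the last window. Summing over initial segments yields $\max_k\|G_k\|^2+\gamma\mathcal A\lesssim\Xi+\Omega$. For small $c_0$ it follows that $\Omega\lesssim\Xi$. Since $\Lambda\le\max_k\|G_k\|+\sqrt\Omega$, this proves (4).

For $k\ge2$, the hypothesis on $r_t$ gives $\|\rho_k^{1/2}G_k\|\le2\sqrt{\mathcal A_{k-1}/\ell}+\omega_{k-1}$. Thus $\sum_k\|\rho_k^{1/2}G_k\|^2\lesssim(1+\mathcal E)/(\gamma\ell)$. Cauchy–Schwarz in (4) now proves (5). □

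### A.2 Noise and Denominator Bounds

Let $\xi_t$ be the noise of the original run, and let $A_t=\|\xi_t\|$. The *run truncated at $\Theta$* is Adam-mini driven by the noise $\xi_t\mathbb I\{A_t\le\Theta\}$. It is adapted, and it agrees with the original run when $\max_tA_t\le\Theta$.

**Lemma A.2.** *Let $\tau=n^{1/p}\le\Theta$, $sn_1/2\le\ell\le n$ and $\gamma\ell\le c_0$. Put $\mathcal H=T^{-1}\sum_k|I_k|\,\mathbb E\mathsf S(G_k)$. For the truncated run, Lemma A.1 applies, $\mathbb E\mathcal E<\infty$, and*
$$\mathbb E\sum_kZ_k^2\lesssim T\tau^{2-p}\big[(\Theta/\tau)^{2-p-4s}+\mathbb E\mathcal E\big],\tag{6}$$
$$\mathcal H+\mathbb E\mathsf S_T\lesssim(\gamma T)^{-1/2}(1+\mathbb E\mathcal E)^{3/4}.\tag{7}$$
*If $s=\theta_p$, one may take $\Theta=\infty$, with $\infty^0=1$.*

*Proof.* The hypothesis on $r_t$ in Lemma A.1 follows from (2). Split the truncated noise into
$$b_t=\mathbb E_{t-1}[\xi_t\mathbb I\{A_t\le\tau\}],\qquad z_t=\xi_t\mathbb I\{A_t\le\tau\}-b_t,\qquad\xi_t\chi_t,$$
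where $\chi_t=\mathbb I\{\tau<A_t\le\Theta\}$. Assumption 2 gives
$$\|b_t\|\le\tau^{1-p},\quad\mathbb E_{t-1}\|z_t\|^2\le\tau^{2-p},\quad\mathbb E_{t-1}A_t\chi_t\le\tau^{1-p},\quad\mathbb E_{t-1}\chi_t\le1/n.$$

*Bias.* Its contribution to $Z_k$ is at most $\ell\tau^{1-p}\le(\ell\tau^{2-p})^{1/2}$.

*Core.* By (2), the positive increments of $r_t^{(j)}$ on $I_k$ sum to at most $\rho_k^{(j)}$. Its total variation there is therefore at most $3\rho_k^{(j)}$. Summation by parts bounds the squared contribution of $z$ by
$$16\sum_j\max_{t'\in I_k}\Big\|\sum_{t\in I_k,\,t\le t'}\bar z_t^{(j)}\Big\|^2.$$
The sequence $\bar z$ is a convex combination of time shifts of $z$, extended by zero to $t\le0$. Minkowski's inequality and blockwise Doob bound the expectation by $64\ell\tau^{2-p}$.

*Tail.* For $t\ge u$ we have $R_t^{(j)}\ge\beta_2^{(t-u)/2}\|g_u^{(j)}\|$. Hence $\|r_t^{1/2}g_u\|^2\le\tau\beta_2^{-(t-u)/2}\|g_u\|$. For $A_u\le\Theta$ this implies
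$$\|r_t^{1/2}\xi_u\|\le\min\{A_u,\sqrt{2\tau A_u}\,\beta_2^{-(t-u)/4}\}+\|\nabla_u\|=:B_{u,t}.\tag{8}$$
Indeed, (8) is trivial if $\|\nabla_u\|\ge A_u$, and otherwise $\|g_u\|\le2A_u$. By (1), (8) and induction, every iterate is square integrable. So $\mathbb E\mathcal E<\infty$.

The tail contributes at most $\sum_uY_{u,k}$ to $Z_k$, where
$$Y_{u,k}=\chi_u\sum_{t\in I_k,\,t\ge u}a\beta_1^{t-u}B_{u,t}.$$
This variable is determined at time $u$, so
$$\mathbb E\Big(\sum_uY_{u,k}\Big)^2\le2\sum_u\mathbb EY_{u,k}^2+2\,\mathbb E\Big(\sum_u\mathbb E_{u-1}Y_{u,k}\Big)^2.$$
The last inner sum is at most $\ell(\tau+\Lambda)/n$. Over all windows, these terms total $O(T\tau^{2-p}(1+\mathbb E\Lambda^2))$. For the other terms, Lemma 1 with $\nu=1/4$ gives
$$\sum_kY_{u,k}\lesssim\chi_u\big(\tau^{2s}A_u^{1-2s}+\|\nabla_u\|\big).$$
The second moment of this bound is $O(\tau^{4s}\Theta^{2-p-4s}+\mathbb E\Lambda^2/n)$. Summing over $u$ proves (6).

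*Denominators.* Cauchy–Schwarz over blocks gives
$$\sum_j\frac{w_j^2}{r_t^{(j)}}\le1+\frac1\tau\Big[\sqrt n\,\Lambda+\Big(\sum_{u\le t}\beta_2^{t-u}A_u^2\Big)^{1/2}\Big].$$
By subadditivity of $x^{p/2}$, the last square root has $p$th moment at most $2n$. The display therefore has expectation $O(1+\mathbb E\Lambda)$. Cauchy–Schwarz over blocks, time and probability gives $\mathcal H^2\lesssim T^{-1}(\mathbb E\mathcal A)(1+\mathbb E\Lambda)$. Finally, $\mathbb E\mathsf S_T\le\mathcal H+(\ell\,\mathbb E\Omega/T)^{1/2}$. This proves (7). □

### A.3 Proof of Theorem 1

*The bound with $\varphi(n)$.* Put $\mu=\sqrt{n_1/T}+\varphi(n)$ and choose
$$\tau=n^{1/p},\qquad\gamma=\frac c{\mu^2T},\qquad\ell=\lfloor\min\{n,\mu^2T\}\rfloor,\qquad\Theta=\infty.$$
Lemma A.2 applies for $c\le c_0$. The definition of $\varphi$ gives $\tau^{2-p}\le\min\{\mu^2n,\mu^4T\}\le2\mu^2\ell$. So (5) and (6) give $\mathbb E\mathcal E\lesssim1+c(1+\mathbb E\mathcal E)$. For small $c$ we obtain $\mathbb E\mathcal E\lesssim1$, and (7) gives $\mathbb E\mathsf S_T\lesssim\mu$.

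*The bound with $T^{-1/(2q)}$.* Put $\mu=\sqrt{n_1/T}+T^{-1/(2q)}$, $\ell=\lceil\mu^2T\rceil\ge T^{1/p}$ and $\gamma=c_0/\ell$. First consider (1) with $r_t\equiv1$. The Minkowski, Doob and von Bahr–Esseen inequalities give $\mathbb EZ_k^p\lesssim|I_k|$. By (5),
$$\mathbb E\sqrt{\mathcal E}\lesssim1+\ell^{-1}\Big(\sum_k\mathbb EZ_k^p\Big)^{1/p}\lesssim1.$$
Also $\mathsf S_T\le\sqrt{\mathcal A/T}+\sqrt{\ell\Omega/T}\lesssim\mu\sqrt{\mathcal E}$.

Now drive this recursion with the noise of an Adam-mini run that has $\eta=\gamma\epsilon$. Put $Y=1+\sum_tA_t$, and let $C_T$ denote constants independent of $\epsilon$ and of the instance. By induction, all gradients and momenta are at most $C_TY$. Hence $1-r_t^{(j)}\le C_T\min\{1,Y/\epsilon\}$. By smoothness and another induction, the two trajectories differ by at most $C_TY\min\{1,Y/\epsilon\}$. This has expectation at most $C_T\epsilon^{1-p}$. Letting $\epsilon\to\infty$ finishes the proof. □

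### A.4 Proof of Theorem 2

Constants may now depend on the parameters listed in the theorem. Put $\mu=T^{-\alpha(\theta)}=n^{-1/q}$, so that $n\le\mu^2T$. Choose
$$\tau=n^{1/p},\quad\ell=\lfloor n\rfloor,\quad\Theta=(2T/\delta)^{1/p},\quad K=\lceil C\log T\rceil,\quad\gamma=\frac c{K\mu^2T}.$$
We analyze the truncated run. By (6), $K^2\gamma^2\,\mathbb E\sum_kZ_k^2\lesssim c^2(1+\mathbb E\mathcal E)$.

Let $k'=\max\{1,k-K\}$. For large $C$, the noise before $I_{k'}$ contributes at most $\ell\Theta\beta_1^{K\ell}\le1$ to $Z_k$. Condition on the history before $I_{k'}$. The core and bias estimates above, together with $\mathbb E_{u-1}A_u\chi_u\le\tau^{1-p}$, bound the mean contribution of the later noise by $O(\tau)$.

We have $\|G_k\|\le\|G_{k'}\|+\sum_{i=k'}^{k-1}\omega_i$ and $\|\cdot\|\le\mathsf S(\cdot)/\min_jw_j$. Therefore
$$\gamma\,\mathbb E\sum_k\|G_k\|Z_k\lesssim\gamma\tau\Big(K+\frac{T\mathcal H}\ell\Big)+\gamma K\,\mathbb E\Big(\Omega\sum_kZ_k^2\Big)^{1/2}.$$
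Here $\gamma\tau K\le1$ and $\gamma\tau T/\ell\lesssim\gamma T\mu\le\sqrt{\gamma T}$. So (4) and (7) give
$$\mathbb E\mathcal E\lesssim(1+\mathbb E\mathcal E)^{3/4}+c(1+\mathbb E\mathcal E).$$
For small $c$, we get $\mathbb E\mathcal E\lesssim1$ and $\mathbb E\mathsf S_T\lesssim\mu\sqrt K$. The original run differs from the truncated one with probability at most $T\Theta^{-p}=\delta/2$. Markov's inequality completes the proof. □

## B Proofs of the Lower Bounds

Fix all hyperparameters and put $h=\gamma\tau$ and $c_t=1-\beta_1^t$. Call a level $\mu$ *forced* if some instance satisfies $\mathbb P(\mathsf S_T\ge c\mu)\ge c$ for a constant $c>0$. Other notation is local to each proof.

### B.1 Three Reductions

**Scalar dynamics.** Take a union of blocks with weight $w=(\sum w_j^2)^{1/2}$. Let $e$ be the unit vector that is constant and positive on its coordinates and zero elsewhere. Then $\mathsf S(e)=w$. If the stochastic gradient on these blocks is always a scalar multiple $g_te$, then $y_t=\langle e,x_t\rangle$ satisfies
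$$y_{t+1}=y_t-\frac{wh\,m_t}{w\tau+R_t},\qquad m_t=\bar g_t,\qquad R_t^2=\sum_{u\le t}\beta_2^{t-u}g_u^2.\tag{9}$$
Taking $w=1$ embeds any scalar objective $f$ in any partition, with stationarity $|f'|$.

**Ramps.** For $\|z\|\le1$, let $F(x)=\Phi(\frac12+\langle z,x\rangle)$, where $\Phi'(y)=\min\{1,(1+y)_+\}$. This objective satisfies Assumption 1. Its gradient is $z$ on $\{\langle z,x\rangle\ge-\frac12\}$. So $\mathsf S(z)$ is forced whenever the run with constant true gradient $z$ stays in this half-space with constant probability.

**Outliers.** If $\zeta\sim\mathrm{Bernoulli}(1/M)$, then $M^{1/p}(\zeta-1/M)$ has $L^p$ norm at most $2$. This verifies Assumption 2 for every oracle below.

### B.2 Normalization Bias

**Lemma B.1.** *The level $\max\{n,\tau^p\}^{-1/q}$ is forced. With $J$ equal blocks, so is $\max\{n,\tau^pJ^{-p/2}\}^{-1/q}$.*

*Proof.* **Step 1. Uphill motion.** Consider (9). For a large constant $\lambda$, put
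$$\tau'=w\tau,\qquad M=\lambda\max\{n,\tau'^p\},\qquad A=M^{1/p}/2,\qquad b=A/(2M).$$
Let $(\zeta_t)_{t\in\mathbb Z}$ be i.i.d. Bernoulli$(1/M)$, and return $g_t=-b+A\zeta_t$ for $t\ge1$. The true gradient is $b$. Define
$$U_t=-\frac{m_t}{\tau'+R_t},\qquad D(k)=\tau'+b\sqrt n+A\beta_2^{k/2},\qquad k_0=M/20,\qquad D_0=D(k_0).$$
As $\lambda\to\infty$, we have $D_0/A\to0$ and $Ma\ge s\lambda\to\infty$, uniformly in the hyperparameters. We claim that, with probability at least $1/2$,
$$\sum_{u\le t}U_u\ge\frac b{16D_0}\sum_{u\le t}c_u\qquad\text{for all }t.\tag{10}$$

Let $k=k(t)\ge0$ be the age of the last outlier at time $t$, and let $Y=\sum_{i\ge0}\beta_2^{si}\zeta_{t-k-i}\ge1$. Then $Y$ is independent of $k$, $\mathbb E(Y-1)\le1/(s\lambda)$, and $\mathbb Ee^Y\lesssim1$. For $t\ge t_0:=\lceil n/s\rceil$,
$$-m_t\ge b\big(\tfrac12-2Ma\beta_1^kY\big),\qquad\tau'+R_t\le YD(k).$$
If $k\ge k_0$ and $Y\le2$, these give $U_t\ge b/(8D_0)$ for large $\lambda$. If $m_t>0$, the last outlier occurred at a positive time. Since every $|g_u|\ge b$, we then have $\tau'+R_t\ge D(k)/4$. In all cases $U_t\ge\frac b{8D_0}(1-f_t)$, where
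$$f_t=\mathbb I\{k<k_0\text{ or }Y>2\}+\frac{32D_0}{D(k)}\big(2Ma\beta_1^kY-\tfrac12\big)_+ .$$

The indicator has mean at most $\frac1{20}+\frac1M+\frac1{s\lambda}$. For the second term, note that each age has probability at most $1/M$.

- For $k<k_0$, use $D_0/D(k)\le(D_0/A)^s\beta_2^{-sk/2}$ and $\beta_1\beta_2^{-s/2}\le\sqrt{\beta_1}$. These ages contribute $O((D_0/A)^s)$.
- For $k\ge k_0$, use $D_0/D(k)\le\beta_2^{-k/2}$, $(x-\frac12)_+\le(2x)^{1/s}$ and $\beta_1^{1/s}\beta_2^{-1/2}\le\beta_1$. These ages contribute $O((Ma)^{1/s-1}e^{-Ma/20})$.

Hence $\mathbb Ef_t\le1/8$ for large $\lambda$. The sequence $f_t$ is stationary and nonnegative, so the maximal ergodic inequality gives
$$\mathbb P\Big(\sup_{i\ge1}\frac1i\sum_{t=t_0}^{t_0+i-1}f_t>\frac12\Big)\le2\,\mathbb Ef_t\le\frac14.$$
With probability at least $3/4$ there is no outlier in $[1,t_0)$, and then $U_t\ge bc_t/D_0$ on that interval. Together these prove (10).

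**Step 2. Choice of blocks.** With $w=1$, (10) keeps the run on the ramp with gradient $be$. This proves the first claim.

For $J$ equal blocks, take the fewest blocks for which $w\tau\ge n^{1/p}$, or all blocks if this is impossible. Then $\tau'\le\max\{\tau/\sqrt J,\sqrt2\,n^{1/p}\}$, so $b$ is at least a constant times the claimed level. If all blocks were taken, we are done.

Otherwise, let $e'$ be the corresponding unit vector on the remaining blocks. Give them the noiseless gradient $\mu e'$, where $\mu=b/(4\lambda)$. In this case $D_0\le A\le\lambda\tau'$ and $wh=\gamma\tau'$. On the event (10),
$$\langle be+\mu e',x_{t+1}\rangle\ge\gamma\Big(\frac{b^2}{16\lambda}-\mu^2\Big)\sum_{u\le t}c_u\ge0 .$$
Thus $\mathsf S(be+\mu e')\ge\mu$ is forced. □

### B.3 Long First-Moment Memory

**Lemma B.2.** *The level $\sqrt{n_1/T}$ is forced by a noiseless scalar instance.*

*Proof.* For a small constant $\kappa$, put
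$$\mu=\kappa\sqrt{n_1/T},\qquad\gamma_0=\frac h{\tau+\mu\sqrt n},\qquad\omega=\frac16\sqrt{\gamma_0/n_1}.$$

**Case $\omega<1/n_1$.** With constant gradient $-\mu$, we have $R_t\ge\mu\sqrt{nt/(2T)}$. The total movement is at most $3\gamma_0\mu T\le108\kappa^2/\mu$. For small $\kappa$, the run stays on the ramp.

**Case $\omega>1$.** With constant gradient $-\mu$, each step has length at least $\gamma_0\mu/n_1\ge36\mu$. Center a copy of the bump $-\mu y(1-|y|/(4\mu))_+^2$ at each of the resulting $T$ iterates. The supports are disjoint. The sum is $1$-smooth, is bounded by $\mu^2$ in absolute value, and has derivative $-\mu$ at every iterate.

**Case $1/n_1\le\omega\le1$.** Put $B=\mu/(n_1\omega)$ and $\phi_t=2-\cos\omega t$. Prescribe
$$m_t=-Bc_t\phi_t,\qquad g_t=n_1(m_t-m_{t-1})+m_{t-1}=-B\big[\phi_{t-1}+n_1c_t(\phi_t-\phi_{t-1})\big].$$
Then $|g_t|\le4\mu$, so $\gamma_t:=h/(\tau+R_t)\ge\gamma_0/4$. The points $y_{t+1}=y_t+\gamma_t|m_t|$ increase. Let $f'$ interpolate $(y_t,g_t)_{t\le T}$ linearly. Outside these points, let it return to zero with unit slope and then stay zero. The run on $f$ follows the prescribed trajectory.

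*Smoothness.* Since $n_1c_t\ge\frac12\min\{t,n_1\}$ and $\omega\ge1/n_1$, both $|\phi_t-\phi_{t-1}|$ and $|\phi_{t+1}-\phi_t|$ are at most $4\omega^2n_1c_t$. Second differences of $\phi$ are at most $\omega^2$, and $n_1(c_{t+1}-c_t)\le1$. Therefore
$$|g_{t+1}-g_t|\le9\omega^2n_1Bc_t\le\gamma_0|m_t|/4\le y_{t+1}-y_t.$$

*Size of the gradients.* If $\omega t\le30$, every $i\le\min\{t,\pi/\omega\}$ has $|g_i|\ge B\ge\mu c_t/30$. If $\omega t>30$, take any subinterval of $[t/2,t]$ of length at least $15/\omega$. A fixed fraction of its integers $i$ satisfy $\sin(\omega(i-\frac12))\ge\frac12$, and these have $|g_i|\ge\mu c_i/3\ge\mu c_t/6$. Since $1/\omega\le n/s$, both cases give
$$R_t\gtrsim\mu c_t\sqrt{\min\{t,n\}},\qquad\frac1T\sum_{t\le T}|g_t|\gtrsim\mu c_T\gtrsim\mu.$$
In particular, $\gamma_tc_t\lesssim\gamma_0\sqrt{T/t}$.

*Initial gap.* Put $P_t=m_tm_{t+1}\in[0,18B^2c_t^2]$. The trapezoid rule is exact here, so
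$$f(y_t)-f(y_{t+1})=\frac{\gamma_t}2\big[n_1(P_t-P_{t-1})+m_t^2+m_tm_{t-1}\big].$$
By (2), $\gamma_t-\gamma_{t+1}+\gamma_t/n\ge0$. Summing by parts twice gives, for $K<T$,
$$\sum_{t\le K}\gamma_t(P_t-P_{t-1})\le18B^2\sum_{t\le K}\gamma_t\Big(c_t^2-c_{t-1}^2+\frac{c_t^2}n\Big)\lesssim\frac{B^2}{n_1}\sum_{t\le K}\gamma_tc_t.$$
Hence $f(y_1)-f(y_{K+1})\lesssim B^2\gamma_0T=36\kappa^2$. Between nodes, $f$ differs from its chord by at most
$$|g_{t+1}-g_t|\,\gamma_t|m_t|\lesssim B^2(n_1c_t)(\gamma_tc_t)\lesssim B^2\gamma_0T.$$
The outer pieces lower $f$ by at most $8\mu^2$. For small $\kappa$, the gap is at most one. □

### B.4 Small and Large Learning Rates

Put $\hat\tau=\max\{\tau,n^{1/p}\}$, $N=\min\{T,\hat\tau^p\}\ge n$ and $\hat\gamma=h/\hat\tau$.

**Lemma B.3.** *The level $T^{-1/(2q)}(N/T)^{s/p}$ is forced.*

*Proof.* Let $M=T$ if $\theta<\theta_p$ and $N\le T/1000$. Otherwise let $M=N$. For a small constant $\kappa$, chosen last, put
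$$\psi=M^{1/p}(N/M)^{2s/p},\qquad\mu^2=\kappa^2\psi/\sqrt{MT}.$$
In each case $\mu\le\kappa$, and $\mu$ has the claimed order. By Lemmas B.1 and B.2, we may assume
$$\mu\ge N^{-1/q},\qquad n_1\le\mu^2T.\tag{11}$$
When $N=T$, the first inequality holds automatically for large $T$. Since $\mu^4\ge\kappa^4N^{2/p-1}/T$, (11) gives $\mu^{q+2}\ge\kappa^4/T$. Thus $\mu T^{1/q}\ge\log T$ for large $T$.

We distinguish two cases, using a small constant $c_*$ that does not depend on $\kappa$.

**Case 1: $\hat\gamma\mu^2T\le c_*$.** Use the ramp with gradient $-\mu$. It suffices to bound the expected total rightward movement by $O(\hat\gamma\mu T)$, because Markov's inequality then keeps the run on the ramp. If $\tau\ge n^{1/p}$, this bound holds without noise.

Otherwise $N=n$. Put $N_t=\min\{t+1,n\}$ and take
$$\xi_t=\tfrac12N_t^{1/p}(\zeta_t-1/N_t),\qquad\zeta_t\sim\mathrm{Bernoulli}(1/N_t)\ \text{independently}.$$
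Let $\sigma_t$ be the last outlier time in $[2,t]$, or $1$ if there is none. Since $\mu\le1/8$, we have $1/R_t\le8Q_t$, where $Q_t=\beta_2^{-(t-\sigma_t)/2}N_{\sigma_t}^{-1/p}$.

For $t+1\le n$, each value of $\sigma_t$ has probability at most $2/(t+1)$, so $\mathbb EQ_t\lesssim t^{-1/p}$. For later $t$, $\mathbb EQ_t=\sqrt{\beta_2}\,\mathbb EQ_{t-1}+n^{-1-1/p}$. Hence $\mathbb EQ_t\lesssim N_t^{-1/p}$ for all $t$.

We also have $-g_t\le\mu+N_t^{-1/q}$, and $N_t$ is nondecreasing. The expected rightward movement is therefore at most a constant times
$$h\sum_t\big(\mu N_t^{-1/p}+N_t^{-1}\big)\lesssim h\big(\mu Tn^{-1/p}+T/n+\log T\big)\lesssim\hat\gamma\mu T.$$

**Case 2: $\hat\gamma\mu^2T>c_*$.**

*The objective.* For a large constant $C_1$, put
$$V=\hat\gamma\psi/3000,\qquad P=C_1\hat\gamma\mu M,\qquad H=2\mu P/V=6000\,C_1\kappa^2\sqrt{M/T}.$$
By (11), $\psi\le M^{1/p}\le\mu M$, so $V\le P/2$. Let $f'$ be $P$-periodic. On the *wall* $[0,V]$, let it be a symmetric tent that rises from $-\mu$ to $H-\mu$ and returns. On the *slope* $[V,P]$, let it equal $-\mu$. Its integral over a period is zero, so $f$ is periodic. Translate $f$ so that the run starts at a minimizer.

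We have $V\gtrsim\kappa^{-2}\sqrt{M/T}$. By (11), $Hn_1\le6000\,C_1\kappa^4\psi$. For small $\kappa$, therefore, $f$ is $1$-smooth and
$$H\le\tfrac18,\qquad H\le\frac\psi{100n_1},\qquad n_1\le\frac M{16}.\tag{12}$$
The last bound uses $H\ge\mu$ and $\psi\le\mu M$.

*The oracle.* Take independent $\zeta_t\sim\mathrm{Bernoulli}(1/M)$ and $\zeta'_t\sim\mathrm{Bernoulli}(1/N)$, and set
$$\xi_t=b-\tfrac14M^{1/p}\zeta_t-\tfrac14N^{1/p}\zeta_t',\qquad b=\tfrac14(M^{-1/q}+N^{-1/q})\le\mu/2.$$
Then $-\mu\le f'+b\le H$ everywhere, and $g_t<0$ on the slope.

Fix $u\le T/2$ and condition on $\zeta_u=1$. Let $W_t\ge0$ be the total size of all other jumps at time $t$, so that $\mathbb EW_t\le b$. We establish two events.

*Crossing the wall.* Put
$$k_*=\Big\lceil\frac{2\log(M/N)}{p\log(1/\beta_2)}\Big\rceil,\qquad t_1=u+k_*+\lfloor n_1\rfloor.$$
If $M=N$, then $k_*=0$. Otherwise $k_*\le1+2N\log(T/N)\le M/16$ and $\beta_1=\beta_2^s\ge\frac12$. In both cases $t_1\le u+M/8$. For $u\le t<t_1$, (12) gives
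$$-m_t\ge\frac a4M^{1/p}\beta_1^{t-u}-H\ge\frac\psi{8\mathrm e\,n_1}-H\ge\frac\psi{30n_1}.$$
For $t\ge u+k_*$,
$$R_t\le\tfrac14N^{1/p}+H\sqrt n+\sum_{i\le t}\beta_2^{(t-i)/2}W_i,$$
so $\mathbb E(\tau+R_t)\le3\hat\tau$. With probability at least $15/16$, the average of $\tau+R_t$ over $u+k_*\le t<t_1$ is at most $48\hat\tau$. By convexity of $1/x$, the iterate then moves right by at least $\hat\gamma\psi/2880>V$ between times $u$ and $t_1$.

*Staying on the slope.* If $\tau\ge n^{1/p}$, put $Q_t=1$. Otherwise $N=n$, and we put $Q_t=\beta_2^{-(t-\sigma_t)/2}$. Here $\sigma_t$ is the last time in $(u,t]$ with $\zeta'=1$, or $u$ if there is none. In this case $\mathbb EQ_t=\sqrt{\beta_2}\,\mathbb EQ_{t-1}+1/n$. So $\mathbb EQ_t\le2$ in both cases. Setting any jump indicator to one cannot increase $Q_t$, and therefore $\mathbb E[Q_t\bar W_t]\le2b$.

For $t\ge u$,
$$-m_t\le\mu+\bar W_t+aM^{1/p}\beta_1^{t-u},\qquad\frac1{\tau+R_t}\le8\min\Big\{\frac{Q_t}{\hat\tau},\frac{\beta_2^{-(t-u)/2}}{M^{1/p}}\Big\}.$$
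The term $aM^{1/p}\beta_1^{t-u}$ causes expected movement $O(\hat\gamma\psi)$. This is immediate if $M=N$. Otherwise $\hat\tau=N^{1/p}$, and it follows from Lemma 1 with $\nu=1/2$. The expected rightward movement during $[u,u+M/4]$ is thus $O(\hat\gamma\mu M)$, with a constant independent of $C_1$ and $\kappa$. For large $C_1$, the movement is less than $P/2$ with probability at least $15/16$.

*Counting.* Call $u$ *successful* if all of the following hold:

- $y_u$ is in a wall and $\zeta_u=1$;
- both events above occur;
- $\zeta_t=0$ for $u<t\le u+M/4$.

After a successful $u$, the iterate is on the slope at time $t_1$ with negative momentum. The momentum stays negative there, so the iterate cannot return to the wall. It does not reach the next wall by time $u+M/4$. It therefore spends at least $M/16$ steps on the slope. The last condition makes these time intervals disjoint for distinct successful $u$.

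For each $u\le T/2$, either $y_u$ is on a slope with probability at least $1/2$, or, since $y_u$ is independent of $\zeta_u$,
$$\mathbb P(u\text{ is successful})\ge\frac1M\Big(\frac12-\frac1{16}-\frac1{16}-\frac14\Big)=\frac1{8M}.$$
One alternative holds for at least half of these $u$. In either case, the expected fraction of iterations with $|f'|=\mu$ is bounded below by a constant. This fraction is at most one, so $\mu$ is forced. □

### B.5 Proofs of Theorem 3 and the Corollaries

*Proof of Theorem 3.* Lemma B.2 forces $\sqrt{n_1/T}$. Lemma B.3 forces the second term of $\varphi(N)$. Lemma B.1 forces the first term if $N<T$. If $N=T$, the second term dominates. Choosing the instance with the largest level proves (a).

For (b), if $N=T$ then Lemma B.3 forces $T^{-1/(2q)}$. Otherwise $\tau^pJ^{-p/2}\le\sqrt T$, so Lemma B.1 forces $\min\{n^{-1/q},T^{-1/(2q)}\}$. Since $N\ge n$, Lemma B.3 also forces the second term of $\varphi(n)$. □

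*Proof of Corollaries 4 and 5.* The two terms of $\varphi$ are monotone in opposite directions. Hence $\min_N\varphi(N)\asymp T^{-\alpha(s)}$, and this order is attained only when $N\asymp T^{q\alpha(s)}$. For $s=\theta_p$ and $n\asymp T^{p/(3p-2)}$, we also have $\sqrt{n_1/T}\lesssim T^{-\alpha(\theta_p)}$. Theorems 1 and 3 now give Corollary 4, the equality in Corollary 5, and its first item. For the second item, $n\le\sqrt T$ implies $n^{-1/q}\ge T^{-1/(2q)}$ and $\sqrt{n_1/T}\lesssim T^{-1/4}\le T^{-1/(2q)}$. □
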